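# The Minimax Bias for Fractional Moments of a Gaussian Population Spectral Distribution in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far bias can be reduced in estimating $\int f\,dH_p$, where $H_p$ is the Population Spectral Distribution (PSD) of a $p\times p$ covariance matrix with eigenvalues in a fixed interval. The data are $n$ centered Gaussian vectors, $p/n\to c>1$, and the variance of the estimator is unconstrained. For every continuous $f$, the least worst-case bias is at least $1-1/c-o(1)$ times the error of best polynomial approximation of degree $n+\lceil\log^6 n\rceil$. We also construct estimators that attain this bound for fractional moments and for absolute moments about an interior point. They improve on every linear combination of unbiased integer moment estimators by the factor $1-1/c$. In particular, for eigenvalues in $[0,b]$, the minimax bias of the moment of non-integer order $\alpha>0$ is asymptotic to $(1-1/c)(b/4)^\alpha\beta_{2\alpha}n^{-2\alpha}$, where $\beta_s$ is Bernstein's constant.

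**Keywords** Bernstein constant • Bias reduction • Covariance matrix • High-dimension • Lower bound • Moment estimator • Population spectral distribution

## 1 Introduction

Many summaries of a large covariance matrix $\Sigma$ are averages over its Population Spectral Distribution (PSD) $H_p$,

$$\gamma_f=\int f\,dH_p=\frac1p\operatorname{tr}f(\Sigma).$$

When the dimension $p$ is comparable to the sample size $n$, plug-in estimators of these quantities are generally inconsistent, and several corrections have been developed, see [2, 10, 18]. For integer moments, the estimators in [2] retain a bias of order $1/p$. Qin and Li [22] remove this term when the fourth moment of the underlying variables is Gaussian. It is natural to ask for which other functionals the $1/p$ term can be removed, and how much bias must remain. The question matters when estimates from many independent samples are averaged, since averaging reduces the variance and leaves the bias.

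Kong and Valiant [15] give unbiased estimators of the moments of orders $1,\dots,n$. Combining them linearly gives a worst-case bias of $e_n(f)$, the error of best uniform approximation of $f$ by polynomials of degree $n$. This is the best general upper bound that we know of for $p>n$. Koltchinskii [14] reduces the bias for smooth $f$, with bounds that are useful when the effective rank is small compared with $n$.

If the distribution of the data is unrestricted, $e_n(f)$ cannot be improved. Indeed, along a two-component mixture, the expectation of any statistic is a polynomial of degree at most $n$ in the mixing weight, see [12, 13, 21]. This argument does not apply to the Gaussian model, where the bias can be made arbitrarily small for $p\le n$.

Lower bounds on *risk* are usually derived from priors with matching moments. See [16], and [7], where Bernstein's constant also appears. Recent work [11, 24] combines moment matching with random rotations to study spectra of quantum states. Such priors give data distributions that are close, which does not limit the bias of an estimator with large variance. A bound on the bias requires distributions that are exactly equal. An example with one observation is given in [17].

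In this paper, our main contribution is to determine the minimax bias $B_{n,p}(f)$ for Gaussian data with $p/n\to c>1$, when $f$ has one power singularity. We prove that

$$B_{n,p}(f)=\Big(1-\frac1c+o(1)\Big)\,e_n(f).\tag{1}$$

The lower bound holds for every continuous $f$, with a slightly larger degree on the right. Its proof uses about $n$ eigenvalues to turn an approximate equality of distributions into an exact one, and hides the remaining $p-n$ in a small cluster. The upper bound shows that a larger cluster cannot be hidden.

The next section defines the minimax bias and states the lower bounds. Section 3 describes the estimator and gives the exact constants. Examples appear in Sect. 4 and remarks in Sect. 5. All proofs are collected in the last section.

## 2 Functionals of a PSD and Their Minimax Bias

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be the observations. Write $X=(\mathbf x_1,\dots,\mathbf x_n)$ and $S_n=XX'/n$. We use three assumptions.

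**Assumption (a)** The dimension $p=p_n$ satisfies $p/n\to c\in(0,\infty)$ as $n\to\infty$.

**Assumption (b)** The observations are independent with distribution $N_p(0,\Sigma)$.

**Assumption (c)** The matrix $\Sigma$ belongs to the set $\Theta_p$ of symmetric matrices with all eigenvalues in $[a,b]$, where $0\le a<b<\infty$ are fixed and known.

An estimator is any statistic $T$ with $E_\Sigma|T|<\infty$ for each $\Sigma\in\Theta_p$. For $f\in C[a,b]$, define

$$B_{n,p}(f)=\inf_T\sup_{\Sigma\in\Theta_p}|E_\Sigma T-\gamma_f|,\qquad e_k(f)=\min_{P\in\mathcal P_k}\|f-P\|.$$

Here $\mathcal P_k$ is the space of real polynomials of degree at most $k$. The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation norm of a signed measure. Note that $B_{n,p}$ is a seminorm and that $B_{n,p}(f)\le\|f\|$.

**Theorem 1** *Suppose that the assumptions* (b)–(c) *hold, and let* $f\in C[a,b]$.

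(i) *We always have* $B_{n,p}(f)\le e_n(f)$. *If* $p\le n$, *then* $B_{n,p}(f)=0$.

(ii) *If* $p\ge n+3$, *then*

$$B_{n,p}(f)\ge\frac{e_n(f)}{pK_n},\qquad K_n=16(n+3)^4.$$

Thus, for $p\ge n+3$, the functional $\gamma_f$ has an unbiased estimator if and only if $f\in\mathcal P_n$. The loss of the factor $pK_n$ is harmless when $e_n(f)$ is exponentially small. The next theorem removes this loss.

**Theorem 2** *Suppose that the assumptions* (a)–(c) *hold with* $c>1$, *and let* $d_n=\lceil\log^6n\rceil$. *There is a sequence* $\varepsilon_n\to0$ *such that, for every* $f\in C[a,b]$,

$$B_{n,p}(f)\ge\Big(1-\frac1c-\varepsilon_n\Big)\,e_{n+d_n}(f).\tag{2}$$

Since $n+d_n\le2n$ for large $n$, Theorems 1 and 2 identify the functionals for which a given order of bias is attainable.

**Corollary 1** *Under the conditions of Theorem 2, for* $s>0$, *we have* $B_{n,p}(f)=o(p^{-s})$ *if and only if* $e_n(f)=o(n^{-s})$. *The same holds with* $O$ *in place of* $o$.

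The lower bounds remain valid in any model that contains the Gaussian one, including the model of [22] with eigenvalues in $[a,b]$.

## 3 Estimation Procedure

To attain the factor $1-1/c$, we proceed in three steps.

1. Write $f$ as a polynomial of degree at most $n$, plus a small bump near the singularity, plus a negligible remainder. Estimate the polynomial part without bias.
2. Let $V$ be a uniformly distributed $p\times n$ matrix with orthonormal columns. Choose a continuous function of the compression $V'\Sigma V$ that approximates the contribution of the bump.
3. Estimate this function from $V'X$. These data are $n$ observations in dimension $n$, so this step can be done with arbitrarily small bias.

The factor arises in the second step. If the fraction of eigenvalues under the bump exceeds $1-1/c$, the compression asymptotically determines their rescaled distribution. Otherwise their contribution is at most $1-1/c$ times the height of the bump.

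Let $C_0(\mathbb R)$ be the space of continuous functions vanishing at infinity, and let $x_+=\max(x,0)$.

**Theorem 3** *Suppose that the assumptions* (a)–(c) *hold. Let* $g\in C_0(\mathbb R)$ *and* $f_n(x)=g(h_n(x-\tau_n))$, *where* $h_n$ *and* $\tau_n$ *are arbitrary real sequences. Then*

$$\limsup_{n\to\infty}B_{n,p}(f_n)\le(1-1/c)_+\,\|g\|.$$

We recall a theorem of Bernstein [4, 5]. For each $s>0$ that is not an even integer, there is a constant $\beta_s\in(0,\infty)$ such that, on any interval $[a,b]$ and for any $\tau\in(a,b)$,

$$\lim_{n\to\infty}n^se_n(|x-\tau|^s)=\beta_s\{(b-\tau)(\tau-a)\}^{s/2}.\tag{3}$$

The value $\beta_1=0.280169\ldots$ is computed in [23].

**Theorem 4** *Suppose that the assumptions* (a)–(c) *hold.*

(i) *If* $a=0$ *and* $\alpha>0$ *is not an integer, then*

$$\lim_{n\to\infty}n^{2\alpha}B_{n,p}(x^\alpha)=(1-1/c)_+\,(b/4)^\alpha\beta_{2\alpha}.$$

(ii) *If* $\tau\in(a,b)$ *and* $s>0$ *is not an even integer, then*

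$$\lim_{n\to\infty}n^sB_{n,p}(|x-\tau|^s)=(1-1/c)_+\,\beta_s\{(b-\tau)(\tau-a)\}^{s/2}.$$

Theorem 4 is the precise form of (1). It shows that the constant in (2) is best possible for every $c>1$.

## 4 Examples

Throughout this section, the assumptions (a)–(c) hold with $c>1$.

### 4.1 Case of Moments

Take $a=0$, so that only a bound on the spectral norm is imposed. A moment of integer order $k$ has an unbiased estimator exactly when $k\le n$, once $p\ge n+3$. For a fixed non-integer order $\alpha$, the worst-case bias can be reduced to $o(1/p)$ if and only if $\alpha>1/2$. At the boundary, for $\operatorname{tr}(\Sigma^{1/2})/p$,

$$p\,B_{n,p}(\sqrt x)\to\tfrac12\beta_1(c-1)\sqrt b\approx0.1401\,(c-1)\sqrt b.$$

The best linear combination of unbiased integer moment estimators has $c$ in place of $c-1$.

### 4.2 Case of Distances from Discrete PSDs

For $\tau\in(a,b)$, the Wasserstein distance from $H_p$ to the order one PSD $\delta_\tau$ is $\int|x-\tau|\,dH_p$. Its minimax bias satisfies

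$$p\,B_{n,p}(|x-\tau|)\to\beta_1(c-1)\sqrt{(b-\tau)(\tau-a)}.$$

More generally, $f(x)=\min_i|x-a_i|$ gives the distance to the distributions supported on given points $a_1,\dots,a_k\in(a,b)$. Jackson's theorem [9] gives $e_n(f)=O(1/n)$. Applying (3) on a small interval around $a_1$ gives a lower bound of the same order. Hence the minimax bias has exact order $1/p$.

### 4.3 Case of the Log-Determinant

Let $a>0$ and $r=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. For $k\ge1$, the $k$th Chebyshev coefficient of $\log x$ on $[a,b]$ has absolute value $2r^k/k$. Therefore $e_n(\log)^{1/n}\to r$, and Theorem 1 yields

$$B_{n,p}(\log)^{1/n}\to r.$$

In contrast, an exactly unbiased estimator exists for $p\le n$, see [6].

## 5 Conclusions and Remarks

We have found the exact asymptotic limit of bias reduction for fractional and absolute moments of a PSD, for Gaussian data in proportional dimension. For these functionals, normality lowers the minimax bias by the factor $(1-1/c)_+$ relative to the unrestricted model. For $c>1$, we have also characterized the continuous functions whose bias can be reduced to $o(1/p)$.

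The results have three limitations. First, they concern the worst-case bias over $\Theta_p$. Second, the estimator behind Theorem 3 is a polynomial in the data and so has finite variance, but it comes from a compactness argument and we give no bound on that variance. Its role is to show that the lower bound is sharp. Third, for functions with several singularities, we do not determine the constant between the bounds of Theorems 1(i) and 2.

## 6 Proofs

We use the inequalities of Markov and Bernstein for derivatives of polynomials. We also use the following consequence of Chebyshev's alternation theorem, see [9]. For every continuous $f$ and every $k$, there is a finitely supported signed measure $\nu$ with

$$\|\nu\|=1,\qquad\int P\,d\nu=0\quad(P\in\mathcal P_k),\qquad\int f\,d\nu=e_k(f).\tag{4}$$

### 6.1 Proof of Theorem 1

The first lemma averages over random projections, a device applied to singular sample covariance matrices in [19].

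**Lemma 1** *Let* $r=\min(n,p)$, *and let* $V$ *be a uniformly distributed* $p\times r$ *matrix with orthonormal columns. For every continuous function* $\Psi$ *of a symmetric* $r\times r$ *matrix and every* $\varepsilon>0$, *there is a polynomial* $T$ *in* $S_n$ *with*

$$\sup_{\Sigma\in\Theta_p}|E_\Sigma T-E\Psi(V'\Sigma V)|\le\varepsilon.$$

*Proof* By the Weierstrass theorem we may assume that $\Psi$ is a polynomial, of degree $k$ say. Let $W$ have the Wishart distribution $W_r(n,A)$. By Wick's formula, the linear map $P\mapsto(A\mapsto EP(W))$ sends the polynomials of degree at most $k$ into themselves. Since $n\ge r$, the Wishart family is complete and has Lebesgue densities. The map is therefore injective, and hence surjective.

Choose $P$ with image $\Psi$. Given $V$, the matrix $V'XX'V$ has distribution $W_r(n,V'\Sigma V)$. So $T=\int P(V'XX'V)\,dV$ has the required expectation. ∎

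For $p\le n$, taking $\Psi(A)=\operatorname{tr}f(A)/p$, with $f$ extended continuously to $\mathbb R$, gives $B_{n,p}(f)=0$. For $1\le k\le n$, the cycle statistic $(\mathbf x_1'\mathbf x_2)(\mathbf x_2'\mathbf x_3)\cdots(\mathbf x_k'\mathbf x_1)/p$ of [15] has expectation $\operatorname{tr}(\Sigma^k)/p$. Hence

$$B_{n,p}(f)=B_{n,p}(f-P)\le\|f-P\|,\qquad P\in\mathcal P_n.\tag{5}$$

This proves (i).

In proving the lower bounds we may assume $a>0$. Indeed, the constants below do not depend on the interval, shrinking the interval can only decrease $B_{n,p}$, and $e_k(f)$ is continuous in the left endpoint.

Let $\mathcal P_n^+$ be the set of $Q\in\mathcal P_n$ that are positive on $[a,b]$. For a finite signed measure $\pi$ on $[a,b]^k$, define

$$\widehat\pi(Q)=\int\prod_{i=1}^kQ(\lambda_i)^{-1/2}\,d\pi(\lambda),\qquad Q\in\mathcal P_n^+.$$

The transform of a product measure is the product of the transforms. For $\lambda\in[a,b]^p$, write $\gamma_f(\lambda)=\sum_if(\lambda_i)/p$.

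**Lemma 2** *If* $p\ge n$ *and* $\pi$ *is a signed measure on* $[a,b]^p$ *with* $\widehat\pi\equiv0$, *then*

$$\Big|\int\gamma_f\,d\pi\Big|\le B_{n,p}(f)\,\|\pi\|.\tag{6}$$

*Proof* Let $T$ be an estimator. The density of $X$ under any $\Sigma\in\Theta_p$ is at most $(b/a)^{np/2}$ times its density under $bI_p$. Thus $\sup_\Sigma E_\Sigma|T|<\infty$.

The Haar average $\bar T(X)=\int_{O(p)}T(UX)\,dU$ is a function of $X'X$, and its worst-case bias is at most that of $T$. Under $\Sigma=\operatorname{diag}(\lambda)$, for positive semidefinite $\Lambda$,

$$E\exp\{-\operatorname{tr}(\Lambda X'X)/2\}=\prod_{i=1}^p\det(I_n+\lambda_i\Lambda)^{-1/2}.$$

The polynomial $x\mapsto\det(I_n+x\Lambda)$ belongs to $\mathcal P_n^+$. The $\pi$-mixture of the distributions of $X'X$ therefore has zero Laplace transform, and is the zero measure. It follows that $\int E_{\operatorname{diag}(\lambda)}\bar T\,d\pi=0$. So $|\int\gamma_f\,d\pi|$ is at most $\|\pi\|$ times the worst-case bias of $T$. ∎

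The condition $\widehat\pi\equiv0$ is invariant under affine changes of variable. In the rest of this subsection and in Sect. 6.2, we use only (4)–(6) and transfer everything to $[-1,1]$.

Deleting two copies of $y$ from a list of eigenvalues multiplies its transform by $Q(y)$. The next lemma provides a random list of about $n$ eigenvalues on which any such deletion can be imitated, at polynomial cost. The integration by parts in its proof is adapted from the theory of orthogonal ensembles [1, 25].

**Lemma 3** *Let* $q$ *be the even number in* $\{n+2,n+3\}$. *There is a probability measure* $\rho$ *on* $[-1,1]^q$ *with the following property. For every linear functional* $L$ *on* $(\mathcal P_n,\|\cdot\|)$, *there is a signed measure* $\rho_L$ *on* $[-1,1]^{q-2}$ *such that*

$$\widehat{\rho_L}(Q)=L(Q)\,\widehat\rho(Q)\quad(Q\in\mathcal P_n^+),\qquad\|\rho_L\|\le K_n\|L\|.$$

*Proof* Let $\Delta(y)=\prod_{i<j}(y_j-y_i)$ and $W_k=\{-1<y_1<\dots<y_k<1\}$. Let $\rho$ have density $\Delta/Z$ on $W_q$, where $Z=\int_{W_q}\Delta$.

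Put $v(x)=(1,x,\dots,x^{q-1})$. Identify $\bigwedge^q\mathbb R^q$ with $\mathbb R$, so that $v(y_1)\wedge\dots\wedge v(y_q)=\Delta(y)$. Fix $Q\in\mathcal P_n^+$, and set $w=Q^{-1/2}$ and

$$\Omega=\int_{W_2}v(x)\wedge v(y)\,w(x)w(y)\,dx\,dy.$$

De Bruijn's formula [8] states that

$$\frac{\Omega^{\wedge j}}{j!}=\int_{W_{2j}}v(y_1)\wedge\dots\wedge v(y_{2j})\prod_iw(y_i)\,dy.\tag{7}$$

Define $h_Q(x)=\frac12(1-x^2)Q'(x)-2xQ(x)$. Its degree is at most $q-1$, so it defines a covector taking $v(x)$ to $h_Q(x)$. Let $\iota$ be contraction with this covector. The function $h_Qw$ is the derivative of $(1-x^2)Q^{1/2}$, which vanishes at $\pm1$. Therefore

$$\iota\Omega=\int_{-1}^1v(x)w(x)\Big(\int_{-1}^xh_Qw-\int_x^1h_Qw\Big)dx=2\int_{-1}^1(1-x^2)v(x)\,dx.$$

The right side does not depend on $Q$.

For $k=q/2$, the form $v(z)\wedge\Omega^{\wedge k}$ has degree $q+1$ and vanishes. Applying $\iota$ gives

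$$h_Q(z)\,\frac{\Omega^{\wedge k}}{k!}=v(z)\wedge\iota\Omega\wedge\frac{\Omega^{\wedge(k-1)}}{(k-1)!}.$$

By (7), this says that $h_Q(z)\widehat\rho(Q)=\widehat{\sigma_z}(Q)$, where $\sigma_z$ is the signed measure on $W_{q-2}$ with density

$$\lambda\mapsto\frac2Z\int_{-1}^1(1-x^2)\,\Delta(z,x,\lambda)\,dx.$$

By the symmetry of $|\Delta|$, we have $\int_{-1}^1\|\sigma_z\|\,dz\le2q(q-1)$.

It remains to recover $Q$ from $h_Q$. For any $Q\in\mathcal P_n$,

$$\{(1-x^2)^2Q\}'=2(1-x^2)h_Q.$$

Integrating from the nearer endpoint gives $(1-x^2)|Q(x)|\le2\|h_Q\|_{L^1}$. By Markov's inequality $\|Q'\|\le n^2\|Q\|$, there is a point with $|x|\le1-1/(2n^2)$ and $|Q(x)|\ge\|Q\|/2$. Hence $\|Q\|\le8n^2\|h_Q\|_{L^1}$.

By the Hahn–Banach theorem, $L(Q)=\int_{-1}^1\chi h_Q\,dz$ for a function $\chi$ with $|\chi|\le8n^2\|L\|$. The measure $\rho_L=\int\chi(z)\sigma_z\,dz$ has the required transform, and its norm is at most $16n^2q^2\|L\|\le K_n\|L\|$. ∎

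To prove (ii), take $\nu=\sum_i\ell_i\delta_{y_i}$ from (4) with $k=n$, and let $L_i(Q)=Q(y_i)$. Define

$$\pi=\sum_i\ell_i\,\rho_{L_i}\otimes(\delta_{(y_i,y_i)}-\delta_{(0,0)})\otimes\delta_0^{\otimes(p-q)}.$$

Then $\|\pi\|\le2K_n$ and

$$\widehat\pi(Q)=\widehat\rho(Q)\,Q(0)^{-(p-q)/2}\sum_i\ell_i\{1-Q(y_i)/Q(0)\}=0.$$

Taking $Q=1$ in Lemma 3 shows that each $\rho_{L_i}$ has total mass one. So $\int\gamma_f\,d\pi=2e_n(f)/p$, and (ii) follows from (6). ∎

### 6.2 Proof of Theorem 2

Write $B=B_{n,p}(f)$ and let $n$ be large. By (5) we may subtract from $f$ its best approximation in $\mathcal P_n$. Theorem 1 then gives

$$\|f\|=e_n(f)\le pK_nB=O(n^5)\,B.\tag{8}$$

All $O$ and $o$ terms in this subsection are uniform in $f$ and in the measures involved. We call a sequence *negligible* if it is $O(n^{-k})$ for every $k$. For a signed measure $\nu$, put

$$\|\nu\|_*=\sup\Big\{\Big|\int Q\,d\nu\Big|:Q\in\mathcal P_n,\ \|Q\|\le1\Big\}.$$

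**Lemma 4** *Let* $J=\lfloor8n/\log^2n\rfloor$. *There are numbers* $\theta_n\to1-1/c$ *such that, for large* $n$, *every signed measure* $\nu$ *supported on at most* $J$ *points satisfies*

$$\theta_n\Big|\int f\,d\nu\Big|\le B\big(\|\nu\|+n^{11}\|\nu\|_*\big).$$

*Proof* Suppose first that $\nu=\mu_1-\mu_0$, where $\mu_0$ and $\mu_1$ are probability measures with disjoint supports. Let $y_i$ be the atoms of $\nu$ and $w_i=|\nu|(\{y_i\})$, so that $\sum_iw_i=2$. Set

$$\zeta=\log^{-1/4}n,\qquad t=\log^{7/4}n,\qquad R=\Big\lfloor\frac{p-q-2J(t+1)}{2+4\zeta}\Big\rfloor,\qquad k_i=\lceil(1+\zeta)Rw_i+t\rceil.$$

Then $2R/p\to1-1/c$ and $2\sum_ik_i\le p-q+2R$.

Form a list containing $2k_i$ copies of each $y_i$, padded with zeros to length $p-q+2R$. A *draw from* $\mu_s$ selects an independent point with distribution $\mu_s$ and deletes two copies of it from the list. The remaining list is always arranged in increasing order.

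For $0\le j<R$, make $j$ draws from $\mu_1$ and $R-1-j$ draws from $\mu_0$. Let $A_j$ be the event that each $y_i$ is selected fewer than $k_i$ times. The number of selections of $y_i$ is stochastically dominated by a binomial variable with parameters $R$ and $w_i$. Since $e^\zeta-1\le\zeta(1+\zeta)$, Chernoff's bound gives

$$P(A_j^c)\le\sum_i\exp\{Rw_i(e^\zeta-1)-\zeta k_i\}\le Je^{-\zeta t}=:\eta,$$

and $\eta$ is negligible.

Let $\kappa_j$ be the distribution of the remaining list restricted to $A_j$, without renormalization. On $A_j$ one more draw is always possible. Let $\kappa_j^s$ be the measure obtained from $\kappa_j$ by one more draw from $\mu_s$. With $L(Q)=\int Q\,d\nu$, we have exactly

$$\widehat{\kappa_j^1}(Q)-\widehat{\kappa_j^0}(Q)=L(Q)\,\widehat{\kappa_j}(Q).$$

By Lemma 3, the signed measure

$$\pi=\sum_{j=0}^{R-1}\big\{\rho\otimes(\kappa_j^1-\kappa_j^0)-\rho_L\otimes\kappa_j\big\}$$

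on $[-1,1]^p$ satisfies $\widehat\pi\equiv0$.

Both $\kappa_j^1$ and $\kappa_{j+1}^0$ arise from $j+1$ draws from $\mu_1$ and $R-1-j$ draws from $\mu_0$, restricted to an event of probability at least $1-\eta$. Hence $\|\kappa_j^1-\kappa_{j+1}^0\|\le2\eta$. The sum therefore nearly telescopes:

$$\pi=\rho\otimes(\kappa_{R-1}^1-\kappa_0^0)+\pi_1,\qquad\|\pi_1\|\le2R\eta+RK_n\|\nu\|_*.\tag{9}$$

Let $S$ be the sum of $f$ over the original list and the $q$ coordinates sampled from $\rho$. After $R$ successful draws $z_1,\dots,z_R$, we have $p\gamma_f=S-2\sum_lf(z_l)$. The right side is defined for all outcomes and is bounded in absolute value by $3p\|f\|$. Consequently

$$\Big|\int\gamma_f\,d\{\rho\otimes(\kappa_{R-1}^1-\kappa_0^0)\}+\frac{2R}p\int f\,d\nu\Big|\le6\eta\|f\|.$$

Combining this with (6), (8) and (9), and using $\|\nu\|=2$, we obtain

$$\frac{2R}p\Big|\int f\,d\nu\Big|\le B(2+\|\pi_1\|)+\|f\|(6\eta+\|\pi_1\|)\le B\{(1+o(1))\|\nu\|+O(n^{10})\|\nu\|_*\}.$$

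By homogeneity, the inequality between the outer terms holds for every $\nu$ of total mass zero with at most $J$ atoms.

In general, the total mass $m$ satisfies $|m|\le\|\nu\|_*$. Apply the inequality to $\nu-m\delta_{y_1}$. By (8), this changes only the constant in $O(n^{10})$. Division by $1+o(1)$ completes the proof. ∎

We now split an extremal measure into pieces to which Lemma 4 applies. Let $d=d_n$ and $\delta=\log^{-2}n$, and take $\nu$ from (4) with $k=n+d$.

Let $F(t)=C_d\cos^{2d}(t/2)$, normalized to have integral one over a period. Then $C_d\le d$, and $F(t)\le d\,e^{-dt^2/4}$ for $|t|\le\pi$. For $u,\vartheta\in[0,\pi]$, put

$$\phi_u(\cos\vartheta)=F(\vartheta-u)+F(\vartheta+u).$$

Each $\phi_u$ is a polynomial of degree at most $d$ that is nonnegative on $[-1,1]$, and $\int_0^\pi\phi_u\,du=1$. In particular, $\phi_u\nu$ annihilates $\mathcal P_n$.

Let $\nu_u$ be the restriction of $\phi_u\nu$ to $\{\cos\vartheta:|\vartheta-u|\le\delta\}$. Outside this set, $\phi_u\le2d\,e^{-d\delta^2/4}$, which is negligible. Hence $\|\phi_u\nu-\nu_u\|$ and $\|\nu_u\|_*$ are negligible. Also $\|\nu_u\|\le2d$.

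Consider the signed measures on the support of $\nu_u$ that give the same integrals as $\nu_u$ to the $J$ functions $f,1,\vartheta,\dots,\vartheta^{J-2}$. Minimizing total variation among them is a linear program with $J$ equality constraints. It has a solution $\tilde\nu_u$ with at most $J$ atoms, and $\|\tilde\nu_u\|\le\|\nu_u\|$.

If $Q\in\mathcal P_n$ and $\|Q\|\le1$, Bernstein's inequality bounds the $k$th derivative of $Q(\cos\vartheta)$ by $n^k$. On $|\vartheta-u|\le\delta$, its Taylor polynomial of degree $J-2$ at $u$ thus has error at most

$$\frac{(n\delta)^{J-1}}{(J-1)!}\le\Big(\frac{en\delta}{J-1}\Big)^{J-1}\le e^{-(J-1)}.$$

It follows that $\|\tilde\nu_u\|_*\le\|\nu_u\|_*+4d\,e^{-(J-1)}$ is negligible. Applying Lemma 4 to $\tilde\nu_u$ and using (8), we get

$$\theta_n\int f\phi_u\,d\nu\le B\Big(\int\phi_u\,d|\nu|+o(1)\Big)$$

uniformly in $u$. Integration over $u\in[0,\pi]$ gives $\theta_ne_{n+d}(f)\le B(1+o(1))$, which is (2). ∎

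### 6.3 Proof of Theorem 3

By Theorem 1(i), we may restrict attention to those $n$ for which $p>n$, and assume $c\ge1$.

Let $\mathcal M$ be the set of measures on $\mathbb R$ with mass at most one. It is compact and metrizable in the vague topology. For $\mu\in\mathcal M$, put $s_\mu(z)=\int(z-x)^{-1}d\mu(x)$. For a symmetric matrix $A$ of size at most $p$, put $\mu_A=p^{-1}\sum_i\delta_{\lambda_i(A)}$.

Let $V$ be as in Lemma 1, and let $M$ be any symmetric $p\times p$ matrix. For $\operatorname{Im}z>0$, the variable $u=s_{\mu_{V'MV}}(z)$ satisfies

$$E|u-Eu|^2\le\frac{\pi^2n}{p^2(\operatorname{Im}z)^2}.\tag{10}$$

To see this, generate the column space of $V$ by $n$ independent Gaussian vectors. Omitting one vector gives a compression with interlacing eigenvalues. This changes $pu$ by at most $\int|z-x|^{-2}dx=\pi/\operatorname{Im}z$, and the Efron–Stein inequality gives (10).

Let $\mathcal R\subset\mathcal M^2$ be the set of all subsequential limits of $(\mu_{M_n},E\mu_{V'M_nV})$, over all sequences of symmetric $p\times p$ matrices $M_n$. This set is closed, and hence compact.

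Equation (11) below is the subordination equation for free compression, see [3, 20]. We prove it directly, because the norms of $M_n$ are unrestricted and mass may escape to infinity.

**Lemma 5** *Let* $(\mu,\tilde\mu)\in\mathcal R$. *If* $\tilde\mu=0$, *then* $\mu(\mathbb R)\le1-1/c$. *If* $\tilde\mu\ne0$, *then*

$$s_\mu\Big(z+\frac{1-1/c}{s_{\tilde\mu}(z)}\Big)=s_{\tilde\mu}(z),\qquad\operatorname{Im}z>0,\tag{11}$$

*and* $\tilde\mu$ *determines* $\mu$.

*Proof* By Cauchy interlacing, an interval that contains $k$ eigenvalues of $M$ contains at least $k-(p-n)$ eigenvalues of $V'MV$. Hence $\mu((-x,x))\le1-1/c+\tilde\mu([-x,x])$ for every $x>0$. This proves the first claim.

Suppose $\tilde\mu\ne0$. Fix $z$ with $\operatorname{Im}z>0$, and work along a sequence $M=M_n$ that realizes the limit. Put

$$N=zI_p-M,\qquad G=V(V'NV)^{-1}V',\qquad\Pi=I_p-GN,$$

where the prime denotes transposition without conjugation. Then $G'=G$, $\Pi G=0$, $\operatorname{tr}\Pi=p-n$ and $\operatorname{tr}G=pu$. The operator norm of $G$ is at most $1/\operatorname{Im}z$.

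For a real skew-symmetric matrix $\Xi$, the matrices $e^{t\Xi}V$ and $V$ have the same distribution. Differentiating $EG$ at $t=0$ gives

$$E(\Pi\,\Xi\,G-G\,\Xi\,\Pi')=0.$$

Take $\Xi=\mathbf e_i\mathbf e_j'-\mathbf e_j\mathbf e_i'$, read off the $(l,j)$ entry, and sum over $j$. The result is the $(l,i)$ entry of the identity

$$E\{pu\,\Pi-(p-n)G+G\Pi\}=0.\tag{12}$$

Let $u_n=Eu$, so that $u_n\to s_{\tilde\mu}(z)\ne0$. Define

$$\omega_n=z+\frac{1-n/p}{u_n},\qquad D=(\omega_nI_p-M)^{-1}.$$

The sequence $\omega_n$ converges, and $\operatorname{Im}\omega_n\ge\operatorname{Im}z$ because $\operatorname{Im}u_n<0$. So the matrices $D$, $ND=I_p+(z-\omega_n)D$ and $\Pi D=D-GND$ have bounded operator norms.

Multiply (12) on the right by $D$ and take $p^{-2}$ times the trace. The last term contributes $O(1/p)$. By (10), we may replace $u$ by $u_n$ with error $o(1)$. After division by $u_n$,

$$o(1)=\frac1pE\operatorname{tr}\Big\{D-G\Big(N+\frac{1-n/p}{u_n}I_p\Big)D\Big\}=\frac1p\operatorname{tr}D-u_n.$$

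Since $\operatorname{tr}D/p=s_{\mu_M}(\omega_n)$, passing to the limit gives (11).

The argument of $s_\mu$ in (11) is analytic in $z$, and its imaginary part is at least $\operatorname{Im}z$. It is therefore nonconstant and has open image. So $\tilde\mu$ determines $s_\mu$ on an open set, and hence determines $\mu$. ∎

Fix $\varepsilon>0$ and put $r=(1-1/c)\|g\|$. By Lemma 5, for each $\sigma\in\mathcal M$ there is a number $y_\sigma$ such that

$$\Big|\int g\,d\mu-y_\sigma\Big|\le r\quad\text{whenever }(\mu,\sigma)\in\mathcal R.$$

Indeed, we may take $y_\sigma=0$ for $\sigma=0$, and for $\sigma\ne0$ there is at most one such $\mu$.

By compactness of $\mathcal R$, each $\sigma$ has a neighborhood $U_\sigma$ such that $|\int g\,d\mu-y_\sigma|<r+\varepsilon$ whenever $(\mu,\tilde\mu)\in\mathcal R$ and $\tilde\mu\in U_\sigma$. Take a finite subcover and combine the constants $y_\sigma$ with a partition of unity. This gives a continuous $\Phi:\mathcal M\to\mathbb R$ with

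$$\Big|\Phi(\tilde\mu)-\int g\,d\mu\Big|\le r+\varepsilon,\qquad(\mu,\tilde\mu)\in\mathcal R.$$

Every sequence $M_n$ has a subsequence along which $(\mu_{M_n},E\mu_{V'M_nV})$ converges to some $(\mu,\tilde\mu)\in\mathcal R$. By (10), $\mu_{V'M_nV}\to\tilde\mu$ vaguely in probability along it, and so $E\Phi(\mu_{V'M_nV})\to\Phi(\tilde\mu)$. Consequently

$$\limsup_{n\to\infty}\ \sup_M\Big|E\Phi(\mu_{V'MV})-\frac1p\operatorname{tr}g(M)\Big|\le r+\varepsilon.$$

Finally, take $M=h_n(\Sigma-\tau_nI_p)$, so that $\operatorname{tr}g(M)/p=\gamma_{f_n}$. Then $\Phi(\mu_{V'MV})$ is a continuous function of $V'\Sigma V$. Lemma 1 gives $\limsup B_{n,p}(f_n)\le r+\varepsilon$, and $\varepsilon$ is arbitrary. ∎

### 6.4 Proof of Theorem 4

The substitution $x=by^2$ shows that $e_n(x^\alpha)$ on $[0,b]$ equals $b^\alpha$ times $e_{2n}(|y|^{2\alpha})$ on $[-1,1]$. Since $d_n=o(n)$, both lower bounds follow from Theorem 2 and (3) when $c>1$. They are trivial when $c\le1$.

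For the upper bounds, we need a nearly best polynomial whose error is concentrated near the singularity. In the next lemma, $[a,b]$ is any compact interval.

**Lemma 6** *Let* $f(x)=|x-\tau|^s$ *be as in* (3), *let* $\ell$ *be the limit in* (3), *and let* $\varepsilon>0$. *Every sequence of integers* $n\to\infty$ *has a subsequence along which*

$$\sup_{a\le x\le b}\big|n^s\{f(x)-P_n(x)\}-g(n(x-\tau))\big|\le\varepsilon\tag{13}$$

*for some* $P_n\in\mathcal P_n$ *and a fixed* $g\in C_0(\mathbb R)$ *with* $\|g\|\le\ell+\varepsilon$.

*Proof* Put $y=(x-\tau)/(b-a)$. For odd $l$, define

$$\varphi_l(x)=\frac{\sin(l\arcsin y)}{ly}=\frac1l\sum_{|j|\le(l-1)/2}\cos(2j\arcsin y).$$

This is a polynomial of degree $l-1$, and on $[a,b]$ it satisfies

$$|\varphi_l|\le\min\{1,1/(l|y|)\},\qquad0\le1-\varphi_l\le l^2y^2/2.\tag{14}$$

Fix $\zeta\in(0,1/2)$ and take odd $l$ with $l/n\to\zeta$. Let $P$ and $\tilde P$ be the best approximations in $\mathcal P_{n-l}$ to $f$ and $|x-\tau|^{s+2}$. The function $\psi=(1-\varphi_l)/(x-\tau)^2$ is a polynomial, and $P_n=\varphi_lP+\psi\tilde P$ belongs to $\mathcal P_n$. We have

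$$f-P_n=\varphi_l(f-P)+\psi\,(|x-\tau|^{s+2}-\tilde P).$$

By (14), and by (3) with exponent $s+2$, the last term is bounded by $C\zeta^2n^{-s}$ for large $n$, where $C$ does not depend on $\zeta$.

Write $x=\tau+v/n$ and $g_n(v)=n^s\varphi_l(x)\{f(x)-P(x)\}$. Then

$$|g_n(v)|\le n^se_{n-l}(f)\min\{1,C_\zeta/|v|\},\qquad n^se_{n-l}(f)\to(1-\zeta)^{-s}\ell.\tag{15}$$

We check that the $g_n$ are equicontinuous on each interval $[-v_0,v_0]$. Take odd $m$ with $m/n\to(b-a)/(2v_0)$. By (14), $\varphi_m\ge1/2$ on this interval for large $n$. Since $n^s|P(x)|\le|v|^s+O(1)$, the polynomials $\varphi_l$, $\varphi_m$ and $n^sP\varphi_m^{\lceil s\rceil}$ are uniformly bounded on $[a,b]$. Their degrees are $O(n)$, so Bernstein's inequality shows that their derivatives are $O(n)$ near $\tau$. They are thus uniformly Lipschitz in $v$ on $[-v_0,v_0]$, and so is $n^sP$. As $n^sf(x)=|v|^s$, equicontinuity follows.

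By the Arzelà–Ascoli theorem and (15), a subsequence of $g_n$ converges, uniformly on its domain, to some $g\in C_0(\mathbb R)$ with $\|g\|\le(1-\zeta)^{-s}\ell$. Choosing $\zeta$ small gives (13). ∎

For (ii), start from a sequence along which $n^sB_{n,p}(f)$ tends to its upper limit, and apply Lemma 6. The seminorm property, (5) and Theorem 3 give

$$\limsup_{n\to\infty}n^sB_{n,p}(f)\le(1-1/c)_+(\ell+\varepsilon)+\varepsilon.$$

Letting $\varepsilon\to0$ proves (ii).

For (i), apply Lemma 6 in the same way to $|y|^{2\alpha}$ on $[-1,1]$, with degree $2n$ and $\ell=\beta_{2\alpha}$. Replacing the polynomial and $g$ by their even parts preserves (13) and does not increase $\|g\|$. Substituting $y=\sqrt{x/b}$, we obtain $P_n\in\mathcal P_n$ with

$$\sup_{0\le x\le b}\big|(4n^2/b)^\alpha\{x^\alpha-P_n(x)\}-\tilde g(4n^2x/b)\big|\le\varepsilon,$$

where $\tilde g(v)=g(\sqrt{|v|})$ belongs to $C_0(\mathbb R)$ and $\|\tilde g\|\le\beta_{2\alpha}+\varepsilon$. Applying Theorem 3 with $h_n=4n^2/b$ and $\tau_n=0$, and letting $\varepsilon\to0$, completes the proof. ∎

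## References

1. Adler, M., Forrester, P.J., Nagao, T., van Moerbeke, P.: Classical skew orthogonal polynomials and random matrices. J. Stat. Phys. **99**, 141–170 (2000)
2. Bai, Z.D., Chen, J.Q., Yao, J.F.: On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. Aust. N. Z. J. Stat. **52**, 423–437 (2010)
3. Belinschi, S.T., Bercovici, H.: Atoms and regularity for measures in a partially defined free convolution semigroup. Math. Z. **248**, 665–674 (2004)
4. Bernstein, S.N.: Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. Izv. Akad. Nauk SSSR Ser. Mat. **2**, 169–190 (1938)
5. Bernstein, S.N.: On the best approximation of $|x-c|^p$. Dokl. Akad. Nauk SSSR **18**, 379–384 (1938)
6. Cai, T.T., Liang, T., Zhou, H.H.: Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. J. Multivar. Anal. **137**, 161–172 (2015)
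7. Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. **39**, 1012–1041 (2011)
8. de Bruijn, N.G.: On some multiple integrals involving determinants. J. Indian Math. Soc. **19**, 133–151 (1955)
9. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)
10. El Karoui, N.: Spectrum estimation for large dimensional covariance matrices using random matrix theory. Ann. Statist. **36**, 2757–2790 (2008)
11. Fanizza, M., O'Donnell, R., Wadhwa, C.: Spectrum estimation is almost as hard as tomography. arXiv:2607.29680 (2026)
12. Halmos, P.R.: The theory of unbiased estimation. Ann. Math. Statist. **17**, 34–43 (1946)
13. Jiao, J., Han, Y., Weissman, T.: Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183 (2017)
14. Koltchinskii, V.: Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321 (2024)
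15. Kong, W., Valiant, G.: Spectrum estimation from samples. Ann. Statist. **45**, 2218–2247 (2017)
16. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields **113**, 221–253 (1999)
17. Letac, G., Massam, H.: Gaussian approximation of Gaussian scale mixture. arXiv:1810.02036 (2018)
18. Li, W.M., Yao, J.F.: A local moment estimator of the spectrum of a large dimensional covariance matrix. Stat. Sin. **24**, 919–936 (2014)
19. Marzetta, T.L., Tucci, G.H., Simon, S.H.: A random matrix-theoretic approach to handling singular covariance estimates. IEEE Trans. Inf. Theory **57**, 6256–6271 (2011)
20. Nica, A., Speicher, R.: Lectures on the Combinatorics of Free Probability. Cambridge University Press, Cambridge (2006)
21. Paninski, L.: Estimation of entropy and mutual information. Neural Comput. **15**, 1191–1253 (2003)
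22. Qin, Y.L., Li, W.M.: Bias-reduced moment estimators of population spectral distribution and their applications. In: Ahmed, S.E. (ed.) Big and Complex Data Analysis. Contributions to Statistics. Springer, Cham (2017)
23. Varga, R.S., Carpenter, A.J.: On the Bernstein conjecture in approximation theory. Constr. Approx. **1**, 333–348 (1985)
24. Wang, Q.: A unified complexity framework for quantum property testing. arXiv:2608.02600 (2026)
25. Widom, H.: On the relation between orthogonal, symplectic and unitary matrix ensembles. J. Stat. Phys. **94**, 347–363 (1999)
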